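# Reliable Abstention under Adversarial Injections: A One-Round Proof of the Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the adversarial injection model, a learner classifies a stream that mixes i.i.d. examples with correctly labeled injections. It pays for each mistake and for each abstention on an i.i.d. example. Edelman and Goel (2026) proved that when the distribution is hidden, a class of VC dimension 1 can force expected cost $\Omega(\sqrt T)$. We give a simpler proof, with the explicit bound $\sqrt T/4$ for every $T$. Our adversary is oblivious. On every round, the label and the injection indicator are jointly independent of everything the learner has seen, so the analysis reduces to a single round and one union bound.

## 1 Introduction

Finite VC dimension suffices for predicting the labels of an i.i.d. stream, but not those of an arbitrary stream. The *adversarial injection* model of Goel et al. (2023) mixes the two kinds of data. An adversary inserts points into an i.i.d. stream from a distribution $\mathcal D$, and one target concept labels all points. The learner is not told which points were inserted. It may abstain, but abstention is free only on inserted points.

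A learner that knows $\mathcal D$ can keep its expected cost over $T$ rounds to $O(d^2\log T)$ on any class of VC dimension $d$ (Goel et al., 2023). Edelman and Goel (2026) showed that without this knowledge the cost can be $\Omega(\sqrt T)$, already for $d=1$. In their construction the learner gathers information during each block of rounds, and much of the proof is spent measuring how fast it does so. This suggests a question:

> *Can the adversary make the history useless on every round?*

### 1.1 Our contributions

**A lower bound from one round.** We show that it can, and obtain a short proof of the Edelman–Goel theorem.

**Theorem 1.1 (Lower bound, informal).** *On a fixed class of VC dimension 1, for every $T$, one oblivious adversary forces expected cost at least $\sqrt T/4$ on all learners that do not know $\mathcal D$.*

The adversary draws the labels first, as independent biased coins, and fits the instances and the target to them. It then picks a random time $\tau$ and makes the run of negative labels *ending* at $\tau$ the i.i.d. part of the stream. Whether round $t$ is in this run depends only on $\tau$ and on coins the learner has not yet seen.

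**What the proof no longer needs.** The original proof reduces to deterministic learners and splits the error over blocks. Within a block it orders the distinct samples by first appearance, computes the posterior of each new label, and corrects for an exceptional last sample. It ends with Jensen's inequality and an occupancy estimate. We replace these steps with one independence statement and one union bound. The complete proof is in Appendix A and uses no outside results.

### 1.2 Related Work

**Lower bounds under injections.** The closest work is Edelman and Goel (2026, Theorem 3.1). The theorem is theirs. So are the class of paths in a tree and the plan of descending a hidden path while placing the i.i.d. rounds at one secret level.

Yu and Blanchard (2026) extended the theorem to a tradeoff: either $\Omega(T^\alpha)$ mistakes or $\Omega(T^{1-\alpha})$ charged abstentions are unavoidable. Blanchard et al. (2026) extended the tradeoff to VC dimension $d$. They also proved an $O(\sqrt{dT})$ upper bound against oblivious adversaries, so Theorem 1.1 is tight up to a constant.

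We had access to the statements of these two later lower bounds but not to their proofs. Our step-by-step comparison is therefore with Edelman and Goel, and we claim no priority for individual ingredients such as the continuous alphabet.

**Random labels and offline abstention.** Following a mistake tree with random labels is a classical method for online lower bounds (Littlestone, 1988; Ben-David et al., 2009). We use it with biased coins. A square-root lower bound for the offline problem of PQ learning appears in Goldwasser et al. (2020).

## 2 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$. For a string $w$ and a letter $u$, the string $wu$ is $w$ followed by $u$. Every string is a prefix of itself. A class $\mathcal C\subseteq\{\pm1\}^{\mathcal X}$ *shatters* a set if it realizes all labelings of that set, and $\mathrm{VCdim}(\mathcal C)$ is the largest size of a shattered set.

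### 2.1 Adversarial Injection model

We need only *oblivious* adversaries, which make all their choices in advance. A lower bound for them also holds when adaptive adversaries are allowed.

> **Protocol 1.** Before play, the adversary secretly chooses a target $c^\star\in\mathcal C$, a distribution $\mathcal D$ on $\mathcal X$, bits $q_1,\dots,q_T$, and a point $x_t$ for each $t$ with $q_t=1$. Then, for $t=1,\dots,T$:
>
> 1. If $q_t=0$, Nature draws a fresh independent point $x_t\sim\mathcal D$.
> 2. The learner sees $x_t$ and answers $\hat y_t\in\{+1,-1,\perp\}$.
> 3. The label $c^\star(x_t)$ is revealed.

Both players may randomize, with independent coins. As in Edelman and Goel (2026), the adversary's random choices include $c^\star$ and $\mathcal D$. The learner may know $T$, $\mathcal C$ and the adversary's strategy.

**Objective.** The learner's cost is the sum of

$$
err_{\rm mis}=\sum_{t=1}^T\mathbf 1[\hat y_t=-c^\star(x_t)]
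\qquad\text{and}\qquad
err_{\rm abs}=\sum_{t=1}^T\mathbf 1[\hat y_t=\perp,\ q_t=0].
$$

Expectations are taken over both players and Nature.

## 3 The cost of a hidden distribution

We now state the Edelman–Goel theorem with our explicit constant.

**Theorem 3.1 (A hard class of dimension one).** *There is a class $(\mathcal X,\mathcal C)$ with $\mathrm{VCdim}(\mathcal C)=1$ and the following property. For every $T\ge1$ there is an oblivious adversary against which every learner satisfies*

$$
\mathbb E[err_{\rm mis}]+\mathbb E[err_{\rm abs}]\ \ge\ \frac{\sqrt T}{4}.
$$

**Proof Sketch.** The instances are strings, viewed as nodes of a tree, and each concept is positive on one path from the root. Each round shows a random child of the current node. With probability about $1/\sqrt T$ that child is labeled positive and becomes the current node.

The current node does not move during a run of negative labels, so such a run is an i.i.d. sample from one distribution. The adversary leaves the run ending at a random time $\tau$ to Nature and injects everything else. Figure 1 gives an example.

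Round $t$ is i.i.d. whenever the next $\sqrt T$ labels are negative and $\tau$ falls among those rounds. This has probability about $\sqrt T/T$, whatever happened earlier. Each of the learner's three answers therefore costs $\Omega(1/\sqrt T)$ on every round. Appendix A gives the full proof.

| $t$ | 1 | 2 | 3 | 4 | 5 | $6=\tau$ | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| label | $-$ | $+$ | $-$ | $+$ | $-$ | $-$ | $-$ | $+$ |
| $x_t$ | $a$ | $b$ | $bc$ | $bd$ | $bde$ | $bdf$ | $bdg$ | $bdh$ |
| $q_t$ | 1 | 1 | 1 | 1 | **0** | **0** | 1 | 1 |

*Figure 1: A stream with $T=8$ and random letters $a,\dots,h$. The target is the path to $bdh$. Rounds 5 and 6 are i.i.d., and $\mathcal D$ is uniform on the children of $bd$.*

## 4 Two Consequences: Tradeoffs and Countable Trees

Changing the bias of the coins recovers the tradeoff of Yu and Blanchard (2026), up to constants.

**Corollary 4.1 (Tradeoff).** *For the class of Theorem 3.1 and all integers $1\le n\le T$, there is an oblivious adversary against which every learner has $\mathbb E[err_{\rm mis}]\ge T/(4n)$ or $\mathbb E[err_{\rm abs}]\ge n/8$.*

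Our letters are real numbers only so that they do not repeat. Large random integers work almost as well, which gives the theorem for the very class that Edelman and Goel use.

**Corollary 4.2 (Countable domain).** *With $\sqrt T/5$ in place of $\sqrt T/4$, Theorem 3.1 holds for the class of paths from the root in the tree of finite strings over $\mathbb N$.*

Both corollaries are proved in Appendix B.

## 5 Discussion

**Why knowing $\mathcal D$ helps.** A learner that knows our $\mathcal D$ can predict $-1$ on the children of the node that defines it, and abstain elsewhere. It never pays for an abstention. It makes at most one mistake, because a positive label moves the stream past that node. The whole cost in Theorem 3.1 thus comes from hiding $\mathcal D$.

**Higher VC dimension.** We have treated only dimension one. It would be interesting to derive the dimension-$d$ tradeoff of Blanchard et al. (2026) from an adversary with the same exact independence property.

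## Appendix A. Proof of Theorem 3.1

**The class.** Let $\mathcal X$ be the set of finite strings over $[0,1]$, including the empty string. Let $\mathcal C=\{c_w:w\in\mathcal X\}$, where $c_w(x)=+1$ exactly when $x$ is a prefix of $w$.

Any single nonempty string is shattered. If two distinct strings are both positive under some concept, then one is a prefix of the other, and no concept makes the longer one positive and the shorter one negative. Hence $\mathrm{VCdim}(\mathcal C)=1$.

**The stream.** Fix $n\in[T]$. Draw the following, all independently:

- letters $u_1,\dots,u_{2T}$, uniform on $[0,1]$;
- signs $y_1,\dots,y_{2T}\in\{\pm1\}$, with $\mathbb P(y_t=+1)=\frac1{2n}$;
- a time $\tau$, uniform on $[2T]$.

Let $w_t$ be the string that lists, in order, the letters $u_s$ with $s\le t$ and $y_s=+1$. In particular $w_0$ is empty. Define

$$
x_t=w_{t-1}u_t,
\qquad\qquad
q_t=0\iff t\le\tau\ \text{ and }\ y_t=\dots=y_\tau=-1 .
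$$

Let $c^\star=c_{w_T}$, and let $\mathcal D$ be the distribution that appends a uniform letter to $w_\tau$. Only the first $T$ rounds are played.

**The stream follows Protocol 1.** Before play, the adversary draws $\tau$ and all the signs, which determine every $q_t$. It then draws the letters $u_t$ with $q_t=1$. These include all letters with positive sign, so every $w_t$, the target, $\mathcal D$ and the injected points are now fixed.

The remaining letters are still independent and uniform. When $q_t=0$ we have $w_{t-1}=w_\tau$, so $x_t=w_\tau u_t$ is a fresh draw from $\mathcal D$, as required.

Moreover, almost surely $c^\star(x_t)=y_t$ for all $t\le T$. If $y_t=+1$, then $x_t=w_t$ is a prefix of $w_T$. If $y_t=-1$, then the last letter of $x_t$ does not occur in $w_T$, since $u_1,\dots,u_T$ are almost surely distinct.

**One round.** Fix a learner and a round $t\le T$. The answer $\hat y_t$ is a function of $u_1,\dots,u_t$, of $y_1,\dots,y_{t-1}$, and of the learner's coins. The pair $(y_t,q_t)$ is a function of $\tau$ and $y_t,\dots,y_{2T}$. Therefore

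$$
\hat y_t\ \text{ is independent of }\ (y_t,q_t). \tag{1}
$$

Each value of $y_t$ has probability at least $\frac1{2n}$. Also, $q_t=0$ whenever the window $\{t,\dots,t+n-1\}\subseteq[2T]$ contains $\tau$ and all its signs are negative. A union bound over these $n$ signs gives

$$
\mathbb P(q_t=0)\ \ge\ \frac n{2T}\Bigl(1-n\cdot\frac1{2n}\Bigr)=\frac n{4T}.
$$

Applying (1) and summing over $t$, we obtain

$$
\mathbb E[err_{\rm mis}]\ge\frac1{2n}\sum_{t=1}^T\mathbb P(\hat y_t\ne\perp),
\qquad
\mathbb E[err_{\rm abs}]\ge\frac n{4T}\sum_{t=1}^T\mathbb P(\hat y_t=\perp). \tag{2}
$$

Take $n=\lceil\sqrt T\,\rceil\in[T]$. Since $\sqrt T\le n\le2\sqrt T$, both coefficients in (2) are at least $1/(4\sqrt T)$. The two sums add up to $T$, so the expected cost is at least $\sqrt T/4$. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Corollary 4.1

The bounds (2) hold for every $n\in[T]$, and one of the two sums in them is at least $T/2$. ∎

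### B.2 Proof of Corollary 4.2

Repeat Appendix A on strings over $\mathbb N$, with letters uniform on $[10T^3]$. The VC dimension is still 1, the adversary is still oblivious, and the rounds with $q_t=0$ are still fresh draws from $\mathcal D$.

Compare the true interaction with one that uses the same randomness, but in which the learner is shown the signs $y_t$ and is scored against them. The derivation of (2) does not use the law of the letters, so the second interaction has expected cost at least $\sqrt T/4$.

The two interactions coincide when $u_1,\dots,u_T$ are distinct. This fails with probability at most $\binom T2/(10T^3)\le1/(20T)$. Both costs lie in $[0,T]$, so the true expected cost is at least $\sqrt T/4-1/20\ge\sqrt T/5$. ∎
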